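# Bayesian consistency through the predictive density

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chae and Walker deduce strong posterior consistency from the requirement that posterior draws hardly change when smoothed at a scale $\gamma_n$. Their general bound needs $\gamma_n\gg n^{-1/4}$ on the real line, and tests due to Barron allow $\gamma_n\asymp n^{-1/d}$ on $\mathbb R^d$. We show that much smaller scales suffice when the predictive density is regular, and that this regularity is automatic for priors that are stable under Gaussian smoothing. The scale then becomes $n^{-1/(d-2)}$ for $d\ge3$, and on the line no sieve is needed. As a consequence we find the exact dimensions in which Kullback–Leibler support implies strong consistency of normal location mixtures, for every prior on the mixing distribution and every continuous true density with finite Fisher information. They are $d\le4$ for a half-Cauchy or gamma prior on the scale, and $d\le6$ for an inverse gamma prior on the variance. Mixtures of Student's $t$ distributions are also treated.

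**MSC 2020 subject classifications:** Primary 62G20; secondary 62G07.

**Keywords and phrases:** Critical dimension, Fisher information, heat equation, Kullback–Leibler support, location mixture, posterior consistency.

## 1. Introduction

This paper concerns what must be added to Kullback–Leibler support to make a posterior consistent in total variation. Let $X_1,\dots,X_n$ be i.i.d. with Lebesgue density $p_0$ on $\mathbb R^d$, and let $\Pi$ be a prior on densities. Write $d_V(p,q)=\int|p-q|$. The posterior is *strongly consistent* if $\Pi(d_V(p,p_0)>\eta\mid X_1,\dots,X_n)\to0$ in probability for each $\eta>0$. With $K(p,q)=\int p\log(p/q)$, the Kullback–Leibler (KL) support condition is

$$\Pi\big(p:K(p_0,p)<\delta\big)>0\quad\text{for all }\delta>0.\tag{1.1}$$

It yields weak consistency [14], but not strong consistency [3, 5]. The usual additional assumptions bound the entropy of a sieve [5, 8] or a sum of square roots of prior probabilities [16].

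Chae and Walker [6] proposed instead to compare a posterior draw $p$ with its moving average $p_\gamma$. Take $d=1$ and a bounded $p_0$ with at most Cauchy tails. Their Theorem 2.1 gives strong consistency if $d_V(p,p_{\gamma_n})$ vanishes under the posterior for some $\gamma_n\to0$ of larger order than the Lévy–Prokhorov contraction rate. The rates they derive from a prior mass bound are slower than $n^{-1/4}$. Ho and Walker [10] follow the same route for the supremum metric.

Smaller scales are known to be possible. The tests of Barron [3, 4] handle partitions with $O(n)$ cells, which corresponds to $\gamma_n\asymp n^{-1/d}$. He also shows that no uniformly exponentially powerful tests exist when the effective number of cells is of larger order. For univariate normal mixtures with scale $\sigma$, Bariletto and Walker [2] recently proved consistency when the posterior keeps $\sigma$ above $n^{-a}$ for some $a<1$. This covers any prior on the mixing distribution if $\sigma^2$ is inverse gamma. It also covers any fully supported prior on $\sigma$ if the prior on the mixing distribution is conditionally conjugate.

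We pass below the scale $n^{-1/d}$ by studying the predictive density. Inconsistency requires posterior draws to have peaks at the observations, the data tracking of [17]. These peaks survive averaging over the posterior, and they force the predictive density to have large Fisher information. For a class of priors, the heat equation bounds that information.

The gain is clearest for normal location mixtures with independent priors on $\sigma$ and on the mixing distribution, the latter being arbitrary. Suppose that $-\log\Pi(\sigma\le s)$ is of order $s^{-r}$. Under (1.1) alone, tests at scale $n^{-1/d}$ with an exponentially small prior remainder cover $d\le r$. For regular priors on $\sigma$ and regular $p_0$ we prove consistency when

$$d\le r+4,$$

and we give a counterexample whenever $d>r+4$. Priors with polynomial mass near zero correspond to $r=0$. For them, the result appears to be new even when $d=1$.

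### Notation

Capital letters denote the measures of the corresponding densities, and $P\psi=\int\psi\,dP$. Densities are taken in versions jointly measurable in $(p,x)$. The empirical measure is $\mathbb P_n$, expectation under $p_0$ is $\mathbb E$, and $\langle\cdot\rangle_n$ is the posterior mean given $n$ observations. We put $R_n(p)=\prod_{i\le n}(p/p_0)(X_i)$.

The uniform density on $[-\gamma,\gamma]^d$ is $U_\gamma$, and $p_\gamma=p*U_\gamma$. The measures $P_{0,\gamma}$ and $\mathbb P_{n,\gamma}$ are defined likewise. In any dimension, $\phi_t$ is the $N(0,tI)$ density. We write $\|\cdot\|$ for the $L^2$ norm, $H^1$ for the space of $L^2$ functions with weak gradient in $L^2$, and a hat for the Fourier transform.

## 2. Main results

It is useful to let the prior depend on $n$. Condition (1.1) then becomes

$$\liminf_n\Pi_n\big(p:K(p_0,p)<\delta\big)>0\quad\text{for all }\delta>0.\tag{2.1}$$

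Define

$$\operatorname{osc}_n(\gamma)=\mathbb E\langle d_V(p,p_\gamma)\rangle_n .$$

The sieve condition of [6, Theorem 2.1] is equivalent to $\operatorname{osc}_n(\gamma_n)\to0$.

We impose no tail condition on $p_0$, but for small scales we assume that

$$p_0\text{ is continuous and }\sqrt{p_0}\in H^1(\mathbb R^d).\tag{2.2}$$

Let $I_0=4\|\nabla\sqrt{p_0}\|^2$ be the Fisher information, and let $\mathcal O=\{p_0>0\}$. For the predictive density $f_n=\langle p\rangle_n$, set

$$g_n=\log(f_n/p_0),\qquad J_n=\mathbb E\int_{\mathcal O}|\nabla g_n|^2\,dP_0 .$$

By convention $J_n=\infty$ unless $g_n\in H^1_{\rm loc}(\mathcal O)$ almost surely. Finally, for $0<\gamma\le1$, let

$$V(\gamma)=\begin{cases}1,&d=1,\\ \log(e/\gamma),&d=2,\\ \gamma^{2-d},&d\ge3.\end{cases}$$

**Theorem 2.1.** *Assume (2.1). Suppose that for each $\eta>0$ there is a positive sequence $\gamma_n\to0$ such that*

$$\limsup_n\operatorname{osc}_n(\gamma_n)\le\eta\tag{2.3}$$

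*and one of the following holds:*

*(a) $\liminf_n n\gamma_n^d>0$;*

*(b) $p_0$ satisfies (2.2) and $J_nV(\gamma_n)=o(n)$.*

*Then the posterior is strongly consistent.*

Since $d_V(p,p_\gamma)\le2d_V(p,p_0)+d_V(p_0,p_{0,\gamma})$, strong consistency implies (2.3) for every $\gamma_n\to0$. Under KL support the criterion is thus necessary as well as sufficient, and it contains that of [6].

Part (a) is a short consequence of Barron's tests. Part (b) is the new statement. To interpret it, note that a peak of unit height and width $\gamma$ has squared $H^1$ norm at least of order $1/V(\gamma)$, the capacity of a ball of radius $\gamma$. Condition (b) says that $g_n$ has too little energy for $n$ such peaks. The same scaling is familiar from domains with many small holes [13].

When $d=1$, condition (2.3) can be dropped from part (b). Indeed, $\operatorname{osc}_n(\gamma)\to0$ as $\gamma\to0$ for each fixed $n$, by dominated convergence, and $V$ is constant. On the line, therefore, (2.1), (2.2) and $J_n=o(n)$ imply strong consistency.

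To use part (b) we need a bound on $J_n$. For $\lambda>0$, call a prior *$\lambda$-stable* if

$$\Pi(p:p*\phi_t\in A)\le e^{\lambda t}\,\Pi(A)\quad\text{for all }t>0\text{ and all measurable }A.\tag{2.4}$$

For example, let $F$ be any random probability measure and let $t$ be independent of $F$ and exponential with rate $\lambda$. Then the law of $F*\phi_t$ is $\lambda$-stable. For stable priors, the relevant form of the sieve condition is

$$\text{for each }\eta>0,\text{ (2.3) holds for some }\gamma_n\to0\text{ with }V(\gamma_n)=O(n).\tag{2.5}$$

**Theorem 2.2.** *Let $p_0$ satisfy (2.2), and let $\Pi_n$ be $\lambda_n$-stable. Then*

$$J_n\le I_0+\frac{4\lambda_n}{n+1}.$$

*If also $\lambda_n=o(n)$ and (2.1) and (2.5) hold, then $J_n\to0$ and the posterior is strongly consistent.*

Sets of exponentially small prior mass have vanishing posterior mass (Lemma 5.1). We obtain the following counterpart of [6, Corollary 2.1].

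**Corollary 2.1.** *Let $\Pi$ be $\lambda$-stable for some $\lambda$, and assume (1.1) and (2.2). If $d=1$, the posterior is strongly consistent. If $d\ge2$, the same holds provided there are $c>0$ and sets $\mathscr L_n$ with*

$$\Pi(\mathscr L_n^c)\le e^{-cn},\qquad \sup_{p\in\mathscr L_n}d_V(p,p_{\gamma_n})\to0,$$

*where $\gamma_n=e^{-n}$ for $d=2$ and $\gamma_n=n^{-1/(d-2)}$ for $d\ge3$.*

## 3. Illustrations

### 3.1. Mixture of normal distributions

Let $p_{F,t}=F*\phi_t$ with $t=\sigma^2$. Throughout this section $F$ and $\sigma$ are independent under the prior, and $\Pi$ also denotes their joint law. Suppose that $t$ has a positive, continuously differentiable density $\pi$ on $(0,\infty)$ such that, for some $r\ge0$,

$$\liminf_{t\downarrow0}\,t^{r/2}\{1+t(\log\pi)'(t)\}>0,\qquad \liminf_{t\to\infty}\,(\log\pi)'(t)>-\infty.\tag{3.1}$$

Half-Cauchy, half-normal, gamma and log-normal priors on $\sigma$ satisfy (3.1) with $r=0$. An inverse gamma prior on $\sigma^2$ satisfies it with $r=2$.

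**Theorem 3.1.** *Assume (3.1) and $d\le r+4$, and let the prior on $F$ be arbitrary. Then the posterior is strongly consistent at every $p_0$ satisfying (1.1) and (2.2).*

The restriction on the dimension cannot be relaxed.

**Theorem 3.2.** *Let $r>0$ and $d>r+4$. Suppose that, for some $C<\infty$,*

$$\Pi(\sigma\le s)\ge\exp(-Cs^{-r})\quad\text{for all small }s>0.\tag{3.2}$$

*Let $p_0$ be the $N(0,\Sigma)$ density with $\Sigma=\operatorname{diag}(1/2,1,\dots,1)$. There is a prior on finitely supported $F$ for which (1.1) holds and yet, along a deterministic sequence $n_k\to\infty$,*

$$\mathbb E\langle d_V(p,p_0)\rangle_{n_k}\to2 .$$

The four priors on $\sigma$ listed above satisfy (3.2) for every $r>0$. The inverse gamma prior on $\sigma^2$ satisfies it with $r=2$. Hence the two theorems match.

**Corollary 3.1.** *Fix the prior on $\sigma$. Consider the assertion that (1.1) implies strong consistency for every prior on $F$ and every $p_0$ satisfying (2.2).*

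*(i) For a half-Cauchy, half-normal, gamma or log-normal prior on $\sigma$, it is true if and only if $d\le4$.*

*(ii) For an inverse gamma prior on $\sigma^2$, it is true if and only if $d\le6$.*

Theorem 3.2 uses the mechanism of Barron's example [3, 5], recently revisited in [1]: an average of rough densities predicts better than the smooth part of the prior. Here the mechanism operates inside the normal mixture model, with a prescribed prior on the scale.

The theorem also shows that the scale $n^{-1/(d-2)}$ in (2.5) has the optimal exponent for $d\ge5$. Given $a>1/(d-2)$, choose $0<r<d-4$ with $1/(r+2)<a$, and let $\sigma^{-r}$ be exponential. Both (3.1) and (3.2) hold. The first part of the proof of Theorem 3.1 shows, in any dimension, that the prior is stable and that $\operatorname{osc}_n(n^{-a})\to0$. By Theorem 3.2, the posterior may nevertheless be inconsistent.

### 3.2. Mixture of Student's t distributions

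Now let $d=1$ and $p=F*h_\sigma$, where $h$ is a Student's $t$ density or the standard normal density and $h_\sigma(x)=h(x/\sigma)/\sigma$. If $\sigma^2$ is inverse gamma, then $\Pi(\sigma<n^{-1/2})$ is exponentially small. Theorem 2.1(a) with $\gamma_n=1/n$ then gives the conclusions of [6, Theorems 3.2 and 3.4] under (1.1) alone. For the normal kernel, compare [2, Theorem 1].

The harder case is that of a prior with polynomial mass near $\sigma=0$. The $t$ kernel does not solve the heat equation, but marginal likelihoods at two scales can be compared directly. Put

$$\omega(b)=\int\big\|\sqrt{p_0(\cdot-y)}-\sqrt{p_0}\big\|^2h_b(y)\,dy .$$

**Theorem 3.3.** *For every prior on $F$, every $p_0$ and $n$, and all $0<a<b$ with $\Pi(a<\sigma\le b)>0$,*

$$\mathbb E\,\Pi(\sigma\le a\mid X_1,\dots,X_n)\le\frac{2\,\Pi(\sigma\le a)}{\Pi(a<\sigma\le b)}+n\,\omega(b).\tag{3.3}$$

*Suppose further that (1.1) holds, that $\omega(b)=O(b)$ as $b\to0$, and that for some $c,\varrho\in(0,1)$,*

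$$0<\Pi(\sigma\le cb)\le\varrho\,\Pi(\sigma\le b)\quad\text{for all small }b>0.\tag{3.4}$$

*Then the posterior is strongly consistent.*

Condition (3.4) holds for all the priors named in Section 3.1, and for a uniform prior on $(0,s)$. If $p_0$ has bounded variation, the squared norm in $\omega$ is $O(|y|)$. Thus $\omega(b)=O(b)$ whenever $h$ has a finite mean, and $p_0$ may have jumps. Under (2.2) the squared norm is at most $\min(I_0y^2/4,2)$, which gives $\omega(b)=O(b)$ for the Cauchy kernel too.

## 4. Discussion

Predictive densities have been used before to study consistency [16], and superharmonic marginal densities play a central role in Bayesian prediction for normal means [7]. Our argument uses a differential inequality for the marginal density of the whole sample to exclude data tracking. It needs neither a contraction rate nor an exponentially small prior remainder.

The results have limits. Convergence is in probability, as in [6], whereas [2] obtains almost sure convergence and allows dependence between $F$ and $\sigma$. Corollary 3.1 concerns guarantees valid for all priors on $F$. Particular priors, such as suitable Dirichlet processes, are consistent in every dimension; see [11, 15]. We have not determined the critical dimension for $t$ kernels, or the least regularity of $p_0$ needed in Theorem 3.1.

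## 5. Proofs

### 5.1. Proof of Theorem 2.1

The first lemma is the standard argument of Schwartz [14] and Barron [3].

**Lemma 5.1.** *Assume (2.1). Let $e_n(p,x_1,\dots,x_n)\in[0,1]$ be measurable, with $\int P^ne_n(p,\cdot)\,d\Pi_n(p)\le e^{-cn}$ for some $c>0$ and all large $n$. Then $\mathbb E\langle e_n\rangle_n\to0$. In particular, for uniformly bounded, jointly measurable functions $\psi_{n,p}(x)$,*

$$\mathbb E\big\langle|\mathbb P_n\psi_{n,p}-P\psi_{n,p}|\big\rangle_n\to0.\tag{5.1}$$

*Proof.* Let $B=\{p:K(p_0,p)<\delta\}$ and $Z_n=\int R_n\,d\Pi_n$. By Jensen's inequality,

$$\log Z_n\ge\log\Pi_n(B)-\frac1{\Pi_n(B)}\int_B\sum_{i\le n}\log_+\frac{p_0}{p}(X_i)\,d\Pi_n(p).$$

On $B$, Pinsker's inequality gives $P_0\log_+(p_0/p)\le K(p_0,p)+\int(p-p_0)_+\le\delta+\sqrt\delta$. As $\delta$ is arbitrary, Markov's inequality shows that $Z_n\ge e^{-cn/2}$ with probability tending to one. On that event $\langle e_n\rangle_n\le e^{cn/2}\int e_nR_n\,d\Pi_n$, and the right side has mean at most $e^{-cn/2}$.

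For (5.1), take $e_n=1\{|\mathbb P_n\psi_{n,p}-P\psi_{n,p}|>\epsilon\}$ and use Hoeffding's inequality. ∎

Below, $p/p_0$ is defined to be $\infty$ outside $\mathcal O$.

**Lemma 5.2.** *Assume (2.1), (2.2), $\gamma_n\to0$, and $J_n<\infty$ for large $n$. Let $\Phi:[0,\infty]\to[0,M]$ be continuous, nondecreasing and concave, with $s\Phi'(s)\le A$ almost everywhere. For each $\epsilon>0$ there is $C_\epsilon$, depending only on $\epsilon$ and $p_0$, such that*

$$\mathbb E\big\langle P\Phi(p/p_0)\big\rangle_n\le\Phi(1)+M\epsilon+M\operatorname{osc}_n(\gamma_n)+C_\epsilon A\sqrt{\frac{J_nV(\gamma_n)}n}+o(1).\tag{5.2}$$

*Proof.* Write $\gamma=\gamma_n$ and $u=\Phi(f_n/p_0)$. Replacing $P$ by $P_\gamma$ on the left of (5.2) costs at most $M\operatorname{osc}_n(\gamma)$. By (5.1) with $\psi_{n,p}=\Phi(p/p_0)*U_\gamma$, replacing $P_\gamma$ by $\mathbb P_{n,\gamma}$ costs $o(1)$. The measure $\mathbb P_{n,\gamma}$ does not depend on $p$, so Jensen's inequality gives

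$$\mathbb E\langle P\Phi(p/p_0)\rangle_n\le\mathbb E\,\mathbb P_{n,\gamma}u+M\operatorname{osc}_n(\gamma)+o(1).$$

Choose $\chi\in C_c^\infty(\mathcal O)$ with $0\le\chi\le1$ and $P_0\chi>1-\epsilon$. Then $\mathbb E\,\mathbb P_{n,\gamma}\{(1-\chi)u\}\le M\epsilon+o(1)$. Also $P_0(\chi u)\le\Phi(1)$, by Jensen's inequality again. It remains to bound $(\mathbb P_{n,\gamma}-P_0)(\chi u)$.

Fix $\theta>0$ such that $S=\operatorname{supp}\chi+[-2\theta,2\theta]^d$ lies in $\mathcal O$. Write

$$\chi u=\chi(u*U_\theta)+v,\qquad v=\chi(u-u*U_\theta).$$

The first summand belongs to a fixed class of uniformly bounded, uniformly Lipschitz functions with common compact support. This class is totally bounded in the supremum norm. The law of large numbers and $\gamma\to0$ therefore show that its contribution tends to zero in mean.

For the second summand, $|(P_{0,\gamma}-P_0)v|\le Md_V(p_{0,\gamma},p_0)\to0$. The $L^2(\operatorname{supp}\chi)$ norms of $u-u*U_\theta$ and of its gradient are at most a constant times $\|\nabla u\|_{L^2(S)}$. Moreover, $|\nabla u|\le A|\nabla g_n|$ on $\mathcal O$, and $p_0$ is bounded below on $S$. Hence $\mathbb E\|v\|_{H^1}^2\le CA^2J_n$, where $C$ depends only on $\chi$, $\theta$ and $p_0$.

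By Parseval's identity and the Cauchy–Schwarz inequality,

$$|(\mathbb P_{n,\gamma}-P_{0,\gamma})v|\le\|v\|_{H^1}\left\{\int|\hat{\mathbb P}_n-\hat P_0|^2\frac{|\hat U_\gamma|^2}{1+|\xi|^2}\,d\xi\right\}^{1/2}.$$

At each $\xi$ we have $\mathbb E|\hat{\mathbb P}_n-\hat P_0|^2\le1/n$, and

$$\int\frac{|\hat U_\gamma|^2}{1+|\xi|^2}\,d\xi\le\int_{|\xi|\le1/\gamma}\frac{d\xi}{1+|\xi|^2}+\gamma^2\int|\hat U_\gamma|^2\,d\xi\le C_dV(\gamma).$$

Taking expectations and applying the Cauchy–Schwarz inequality once more proves (5.2). ∎

*Proof of Theorem 2.1.* Fix $\eta$ and the corresponding sequence $(\gamma_n)$.

In case (b), take $\Phi(s)=\min(s,3)$, so that $M=A=3$ and $\Phi(1)=1$. The function $p\Phi(p/p_0)-2p+p_0$ equals $(p-p_0)^2/p_0$ where $p/p_0\le3$, and equals $p+p_0$ elsewhere. Therefore

$$P\Phi(p/p_0)-1\ge\int\frac{(p-p_0)^2}{p+p_0}\ge\frac12d_V(p,p_0)^2.$$

Lemma 5.2, with $\epsilon$ arbitrary, gives $\limsup_n\mathbb E\langle d_V(p,p_0)^2\rangle_n\le6\eta$.

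In case (a) we use the following result of Barron [4]. If $\mathcal A_n$ are measurable partitions with $O(n)$ cells and $\epsilon>0$, there are tests of $P_0$ against

$$\Big\{P:\sum_{E\in\mathcal A_n}|P(E)-P_0(E)|\ge\epsilon\Big\}$$

whose errors of both kinds are uniformly exponentially small. By Lemma 5.1, the expected posterior mean of this sum tends to zero.

Fix $\theta>0$ and a cube of $P_0$-probability at least $1-\theta$. Let $\mathcal A_n$ consist of the grid cubes of side $\theta\gamma_n$ that meet it, together with the complement of their union. There are $O(n)$ cells. Moving the mass in each grid cube to its centre changes a smoothed density by at most $d\theta/2$ in $d_V$. Hence

$$d_V(p_{\gamma_n},p_{0,\gamma_n})\le\sum_{E\in\mathcal A_n}|P(E)-P_0(E)|+(d+2)\theta .$$

Since $\theta$ is arbitrary and $d_V(p_{0,\gamma_n},p_0)\to0$, we get $\limsup_n\mathbb E\langle d_V(p,p_0)\rangle_n\le\eta$.

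In both cases, letting $\eta\to0$ finishes the proof. ∎

### 5.2. Proof of Theorem 2.2

The next lemma is a form of the logarithmic estimate for supersolutions used by Moser [12]. Its constants do not depend on the dimension.

**Lemma 5.3.** *Let $m$ be a probability density on $\mathbb R^k$, and let $\nu\ge0$ be integrable. Suppose that $\frac12\Delta m\le\lambda m-\nu$ in the sense of distributions. Then $\log m\in H^1_{\rm loc}$, and for all $v\in H^1(\mathbb R^k)$,*

$$\|v\nabla\log m-\nabla v\|^2+2\int v^2\frac\nu m\le\|\nabla v\|^2+2\lambda\|v\|^2.\tag{5.3}$$

*Proof.* The function $m_\epsilon=m*\phi_\epsilon$ is smooth and positive. It satisfies the differential inequality pointwise, with $\nu*\phi_\epsilon$ in place of $\nu$. For $v\in C_c^\infty$, integration by parts gives

$$\int v^2\frac{\Delta m_\epsilon}{m_\epsilon}=\|v\nabla\log m_\epsilon-\nabla v\|^2-\|\nabla v\|^2.$$

This proves (5.3) for the smoothed pair and such $v$.

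In particular, $\nabla\log m_\epsilon$ is bounded in $L^2$ on each ball. By the Poincaré and Rellich theorems, $\log m_\epsilon$ minus its average over the ball converges along a subsequence, weakly in $H^1$ and almost everywhere. Now $m_\epsilon\to m$ almost everywhere, and every large ball contains a set of positive measure on which $0<m<\infty$. The averages therefore have a finite limit. Thus $\log m\in H^1_{\rm loc}$, and it is the weak limit of $\log m_\epsilon$.

Weak lower semicontinuity and Fatou's lemma give (5.3) for $v\in C_c^\infty$. For general $v$, approximate in $H^1$, pass to a subsequence along which the functions and gradients converge almost everywhere, and use Fatou's lemma. ∎

We apply the lemma to the marginal density of $n+1$ observations,

$$m(x_1,\dots,x_{n+1})=\int\prod_{i\le n+1}p(x_i)\,d\Pi_n(p),$$

with $v=\prod_{i\le n+1}\sqrt{p_0(x_i)}$. Here $\|v\|=1$ and $\|\nabla v\|^2=(n+1)I_0/4$. Put $s_0=\nabla\log p_0$ on $\mathcal O$ and

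$$D_n=\mathbb E\int\nabla g_n\cdot s_0\,dP_0 .$$

The density $m$ is symmetric, and $f_n$ is proportional to $m(X_1,\dots,X_n,\cdot)$. By Fubini's theorem for Sobolev functions, the first term of (5.3) equals

$$(n+1)\,\mathbb E\int|\nabla g_n+s_0/2|^2\,dP_0=(n+1)(J_n+D_n+I_0/4).$$

Whenever $m$ satisfies the hypothesis of Lemma 5.3, it follows that $J_n<\infty$ and

$$(n+1)(J_n+D_n)+2\,\mathbb E\frac\nu m(X_1,\dots,X_{n+1})\le2\lambda,\qquad J_n+D_n\ge-\frac{I_0}4.\tag{5.4}$$

To reach the boundary case $V(\gamma_n)\asymp n$, we show that the cross term vanishes.

**Lemma 5.4.** *If (2.1), (2.2) and (2.5) hold and $J_n=O(1)$, then $D_n\to0$.*

*Proof.* For $T>1$, apply Lemma 5.2 to

$$\Phi(s)=\min\{\log(1+s)/\log(1+T),\,1\}.$$

Here $M=1$, $A=1/\log(1+T)$ and $\Phi(1)\le A$. By convexity,

$$\int(f_n-Tp_0)_+\le\langle P(p>Tp_0)\rangle_n\le\langle P\Phi(p/p_0)\rangle_n.$$

Use the sequence in (2.5). Letting $n\to\infty$, then $T\to\infty$, and then $\epsilon,\eta\to0$, we obtain

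$$\lim_{T\to\infty}\limsup_n\mathbb E\int(f_n-Tp_0)_+=0.\tag{5.5}$$

Let $Q\subset\mathcal O$ be a closed cube, divided into cubes $E$ of side $\theta$. On $Q$, the density $p_0$ is bounded above and below. The gradient of $\min(f_n/p_0,T)$ is bounded by $T|\nabla g_n|$. Comparing this function with its $P_0$-average on each $E$, by the Poincaré inequality, gives

$$\mathbb E\int_Q|f_n-p_0|\le2\,\mathbb E\int(f_n-Tp_0)_++C_Q\theta T\sqrt{J_n}+\sum_E\mathbb E\Big|\int_E(f_n-p_0)\Big|.$$

The last sum tends to zero by (5.1) with $\psi=1_E$. Let $n\to\infty$, then $\theta\to0$, and then $T\to\infty$. By (5.5), $\mathbb E\int_Q|f_n-p_0|\to0$.

It follows that $g_n(x)-g_n(y)\to0$ in measure, jointly in the data and $(x,y)\in Q^2$. These differences are bounded in $L^2$ by the Poincaré inequality, so they tend to zero in $L^1$. Hence $\mathbb E\int_Q|g_n-\bar g_n|\to0$, where $\bar g_n$ is the average of $g_n$ over $Q$. For a smooth vector field $W$ supported in the interior of $Q$,

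$$\mathbb E\int\nabla g_n\cdot W=-\mathbb E\int(g_n-\bar g_n)\operatorname{div}W\to0 .$$

By a partition of unity, the left side tends to zero for all $W\in C_c^\infty(\mathcal O;\mathbb R^d)$. Thus

$$\limsup_n|D_n|\le\limsup_n\sqrt{J_n}\;\|s_0-W/p_0\|_{L^2(P_0)}.$$

The fields $W/p_0$ are dense in $L^2(P_0;\mathbb R^d)$, which proves the claim. ∎

*Proof of Theorem 2.2.* Stability implies $m*\phi_t\le e^{\lambda_nt}m$. Integrate against a nonnegative test function and differentiate at $t=0$. This gives $\frac12\Delta m\le\lambda_nm$, so (5.4) holds with $\nu=0$. Since $|D_n|\le(J_n+I_0)/2$, the bound on $J_n$ follows.

Under the further assumptions, Lemma 5.4 and (5.4) give

$$J_n\le-D_n+\frac{2\lambda_n}{n+1}\to0.$$

Then $J_nV(\gamma_n)=o(n)$ for the sequences in (2.5), and Theorem 2.1(b) applies. ∎

### 5.3. Proof of Theorem 3.1

**Lemma 5.5.** *Assume (2.2). Let the variance $t$ have a locally absolutely continuous prior density $\tilde\pi$ on $(0,\infty)$, with $\tilde\pi'\ge(\zeta-\lambda)\tilde\pi$ almost everywhere for a constant $\lambda>0$ and a locally bounded measurable $\zeta\ge0$. Then the mixture prior is $\lambda$-stable, and for each $n\ge2$,*

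$$\mathbb E\langle\zeta(t)\rangle_n\le\lambda+\frac{nI_0}8,\qquad \mathbb E\langle\zeta(t)\rangle_{n+1}\le\lambda-\frac{n+1}2D_n.\tag{5.6}$$

*All quantities in (5.6) refer to this same prior.*

*Proof.* Extend $\tilde\pi$ and $\zeta$ by zero to $t\le0$. Since $(e^{\lambda t}\tilde\pi)'\ge e^{\lambda t}\zeta\tilde\pi$ on $(0,\infty)$,

$$\tilde\pi(t)-e^{-\lambda s}\tilde\pi(t-s)\ge\int_0^se^{-\lambda u}(\zeta\tilde\pi)(t-u)\,du\qquad(s,t>0).$$

The right side is nonnegative and $p_{F,t}*\phi_s=p_{F,t+s}$. As $F$ and $t$ are independent, stability follows.

Let $m_t$ be the marginal density of $n+1$ observations given $t$. By independence, $m_{t+s}=m_t*\phi_s$. Put $m=\int m_t\tilde\pi\,dt$ and $\nu=\int m_t\zeta\tilde\pi\,dt$. Integrating the last display against $m_t\,dt$ yields

$$m-e^{-\lambda s}m*\phi_s\ge\int_0^se^{-\lambda u}\,\nu*\phi_u\,du .$$

Integration over the sample space shows that $\int\nu\le\lambda$. Dividing by $s$ and letting $s\to0$ gives $\frac12\Delta m\le\lambda m-\nu$ in the sense of distributions. By Bayes' formula, $\nu/m=\langle\zeta\rangle_{n+1}$. Both bounds now follow from (5.4), the first after replacing $n$ by $n-1$. ∎

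*Proof of Theorem 3.1.* From $d_V(\phi_t(\cdot-y),\phi_t)\le|y|/\sigma$ we obtain

$$d_V(p,p_\gamma)\le\sqrt d\,\gamma/\sigma\qquad\text{for }p=p_{F,t}.\tag{5.7}$$

*The case $r>0$.* By (3.1), there are $c,\lambda>0$ such that $(\log\pi)'(t)\ge ct^{-1-r/2}-\lambda$ for all $t>0$. Lemma 5.5 shows that $\Pi$ is $\lambda$-stable and that $\mathbb E\langle\sigma^{-2-r}\rangle_n=O(n)$. By (5.7) and Jensen's inequality,

$$\operatorname{osc}_n(\gamma)\le C\gamma\,n^{1/(r+2)}.$$

Take $\gamma_n$ to be a small multiple of $n^{-1/(r+2)}$. Since $d-2\le r+2$, we have $V(\gamma_n)=O(n)$. Thus (2.5) holds, and Theorem 2.2 applies.

*The case $r=0$.* Now $d\le4$, and the prior need not be stable. By (3.1), there are $\beta\in(0,1)$ and $\kappa>0$ with $(\log\pi)'(t)\ge-\beta/t-\kappa$ for all $t>0$. For $0<a\le b$, define

$$w(t)=\begin{cases}(t/a)(a/b)^\beta,&t<a,\\ (t/b)^\beta,&a\le t<b,\\ 1,&t\ge b.\end{cases}$$

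The density $\tilde\pi\propto w\pi$ satisfies the hypothesis of Lemma 5.5 with

$$\lambda=\kappa+1/b,\qquad \zeta(t)=(1-\beta)\,t^{-1}1\{t<a\}.$$

A star will mark posterior means under this modified prior. If $a$ and $b$ depend on $n$ and tend to zero, the modified priors converge to $\Pi$ in total variation, so they satisfy (2.1).

First take $a=\alpha_1/n$ and $b=\alpha_2/n$, with fixed $0<\alpha_1<\alpha_2$. Then $\lambda=O(n)$, so $J_n=O(1)$ for the modified priors. The first bound in (5.6) gives

$$\mathbb E\langle1/t\rangle_n^*\le\frac1a+\frac{\lambda+nI_0/8}{1-\beta}=O(n).$$

By (5.7), condition (2.5) holds with small multiples of $n^{-1/2}$. Lemma 5.4 yields $D_n\to0$, and the second bound in (5.6) becomes $\mathbb E\langle\zeta\rangle^*_{n+1}\le n/\alpha_2+o(n)$.

Since $w\le1$, the original posterior satisfies

$$\Pi(t<a\mid X_1,\dots,X_{n+1})=\frac{\langle1\{t<a\}/w\rangle_{n+1}^*}{\langle1/w\rangle_{n+1}^*}\le\frac{a(b/a)^\beta}{1-\beta}\,\langle\zeta\rangle_{n+1}^* .$$

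The upper limit of its expectation is at most $(\alpha_1/\alpha_2)^{1-\beta}/(1-\beta)$. The left side does not involve $\alpha_2$, so its expectation tends to zero for every $\alpha_1$. A diagonal argument provides $a_n\to0$ with

$$na_n\to\infty,\qquad \mathbb E\,\Pi(t<a_n\mid X_1,\dots,X_n)\to0.\tag{5.8}$$

Now modify the prior with $a=b=a_n$. The weight $w$ is at most one, and equals one on $\{t\ge a_n\}$. By (5.8), the total variation distance between the original and modified posteriors tends to zero in probability.

The modified priors are $\lambda_n$-stable with $\lambda_n=\kappa+1/a_n=o(n)$. By (5.7) and (5.8), they satisfy (2.5) with $\gamma_n=n^{-1/2}$. Theorem 2.2 shows that the modified posterior is strongly consistent, and hence so is the original one. ∎

### 5.4. Proof of Theorem 3.2

Since $d-2>r+2$, we can choose $\alpha$ and $\beta$ with

$$\frac2{d-2}<\alpha<\frac2{r+2},\qquad 1+\alpha<\beta<\frac{\alpha d}2 .$$

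Put $\tau=n^{-\alpha}$ and $N=\lceil n^\beta\rceil$. Then

$$n^2/N+\tau^{-r/2}+\log n=o(n\tau),\qquad N\tau^{d/2}(\log n)^d\to0.\tag{5.9}$$

Let $q_s$ be the $N(0,\Sigma+sI)$ density. Let $\Lambda_{N,\delta}$ be the law of the empirical measure of independent $Y_1,\dots,Y_N$ with density $q_\delta$. For an interval $B$, define

$$Z(B)=\int_B\int R_n(p_{F,t})\,d\Lambda_{N,\delta}(F)\,d\Pi(t).$$

**Lemma 5.6.** *Fix $\delta\in(0,1]$. With probability tending to one,*

$$Z((0,\tau])\ge e^{-6d\delta n},\qquad Z((\tau,1])\le n^{-1}Z((0,\tau]).$$

*Moreover, $d_V(p_{F,t},p_0)\to2$ uniformly over $t\le\tau$ and $F$ with at most $N$ atoms.*

*Proof.* Let $\ell(s)=\log R_n(q_s)$, and let $S_j$ be the sample second moment of coordinate $j$. Then $\ell(0)=0$ and

$$\ell'(s)=-\frac n2\sum_{j=1}^d\frac{\Sigma_{jj}+s-S_j}{(\Sigma_{jj}+s)^2}.$$

We work on the event $\max_j|S_j-\Sigma_{jj}|\le\delta/2$, whose probability tends to one. There, $|\ell'|\le5dn$ on $[0,2]$ and $\ell'\le-d\delta n/36$ on $[\delta,2]$.

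Expand $\prod_ip_{F,t}(X_i)$ over the assignments of observations to atoms, and retain only the injective assignments. For $N\ge2n$ this gives

$$\int R_n(p_{F,t})\,d\Lambda_{N,\delta}(F)\ge e^{\ell(\delta+t)}\prod_{i<n}\Big(1-\frac iN\Big)\ge e^{\ell(\delta+t)-n^2/N}.$$

Integrate over $t\le\delta\tau/360$. By (3.2) and (5.9),

$$\log Z((0,\tau])\ge\ell(\delta)-d\delta n\tau/72-o(n\tau).\tag{5.10}$$

As $\ell(\delta)\ge-5d\delta n$, the first assertion follows.

Next, $Z((\tau,1])\le e^{\ell(\delta)-d\delta n\tau/36}\,G$, where

$$G=\int_{(\tau,1]}\int\prod_{i\le n}\frac{p_{F,t}}{q_{\delta+t}}(X_i)\,d\Lambda_{N,\delta}(F)\,d\Pi(t).$$

For $t\le1$, the function $\psi_t=(p_0/q_{\delta+t})*\phi_t$ takes values in $[0,5^{d/2}]$, and $\psi_t(Y_1)$ has mean one. Using $x^n\le e^{n(x-1)}$ for $x\ge0$ and Hoeffding's lemma,

$$\mathbb EG=\int_{(\tau,1]}E_Y\Big(\frac1N\sum_{j\le N}\psi_t(Y_j)\Big)^n\,d\Pi(t)\le\exp\Big(\frac{5^dn^2}{8N}\Big).$$

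By Markov's inequality and (5.9), $G\le e^{o(n\tau)}$ with probability at least $1-1/n$. Comparison with (5.10) proves the second assertion.

Finally, consider the union of the balls of radius $\sqrt\tau\log n$ around the atoms of $F$. Its $P_{F,t}$-probability tends to one uniformly for $t\le\tau$. Its $P_0$-probability tends to zero by (5.9). ∎

*Proof of Theorem 3.2.* We construct integers $0=n_0<n_1<\cdots$ and numbers $\delta_k\to0$ recursively. Set $N_0=1$ and, for $k\ge1$, $N_k=\lceil n_k^\beta\rceil$ and $w_k=e^{-n_{k-1}}$. The prior on $F$ will be proportional to

$$\sum_{k\ge1}w_k\Lambda_{N_k,\delta_k}.$$

Whatever the choices, $\sum_kw_k\le2$ and $\sum_{j>k}w_j\le2e^{-n_k}$.

Suppose that stage $k-1$ is complete. Let $\mathcal C_k$ consist of the densities $p_{F,t}$ for which $t>1$ or $F$ has at most $N_{k-1}$ atoms. We claim that $p_0$ is not in the weak closure of $\mathcal C_k$.

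If $t>1$, then $|\hat p_{F,t}(e_1)|\le e^{-1/2}<\hat p_0(e_1)$, where $e_1$ is the first coordinate vector. A sequence in $\mathcal C_k$ converging weakly to $p_0$ would therefore eventually have $t\le1$, and its mixing distributions would be tight. In the limit, $p_0=F*N(0,tI)$ for some finitely supported $F$ and $t\in[0,1]$. This forces $F=N(0,\Sigma-tI)$. That is impossible, since $\Sigma$ is not a multiple of $I$.

A weak neighbourhood of $p_0$ defined by finitely many bounded continuous functions thus misses $\mathcal C_k$. Hoeffding's inequality gives $c_k\in(0,1/2]$ and tests of $p_0$ against $\mathcal C_k$ with both errors at most $e^{-2c_kn}$ for large $n$. For any measure of mass at most two on $\mathcal C_k$, the integral of $R_n$ then exceeds $e^{-c_kn}$ with probability at most $3e^{-c_kn}$.

Put $\delta_k=\min\{1/k,\,c_k/(12d)\}$. For a candidate value $n=n_k$, split the integral of $R_n$ against the unnormalized prior according to the component $j$ and the variance $t$. With probability tending to one as $n\to\infty$, uniformly over all later choices, the following bounds hold.

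- The part with $j<k$ or $t>1$ is at most $e^{-c_kn}$, by the tests above.
- The remaining part with $j>k$ is at most $e^{-c_kn}$, because its mean is at most $2e^{-n}$.
- The part with $j=k$ and $t\le\tau$ is at least $w_ke^{-c_kn/2}$, by Lemma 5.6.
- The part with $j=k$ and $\tau<t\le1$ is at most $1/n$ times the preceding part.

The third part dominates. By the last assertion of Lemma 5.6, we can fix $n_k>n_{k-1}$ so large that $\mathbb E\langle d_V(p,p_0)\rangle_{n_k}\ge2-1/k$, regardless of later choices.

It remains to check (1.1). Fix $t>0$ and let $F\sim\Lambda_{N_k,\delta_k}$. By Chebyshev's inequality, $p_{F,t}(x)\to q_t(x)$ in probability as $k\to\infty$, for each $x$. By Jensen's inequality,

$$0\le\log\frac{\phi_t(0)}{p_{F,t}(x)}\le\frac1{2t}\int|x-z|^2\,dF(z).$$

The right side is bounded in $L^2(P_0\times\Lambda_{N_k,\delta_k})$, uniformly in $k$. Uniform integrability gives $K(p_0,p_{F,t})\to K(p_0,q_t)$ in probability.

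Given $\epsilon>0$, we have $K(p_0,q_t)<\epsilon$ for all small $t$, and these values have positive prior probability by (3.2). By Fatou's lemma, $\{K(p_0,p_{F,t})<\epsilon\}$ has positive probability under component $k$ for all large $k$. Since $w_k>0$, (1.1) follows. ∎

### 5.5. Proof of Theorem 3.3

The following lemma combines the Schur test with positive definiteness. We write $(\cdot,\cdot)$ for the $L^2$ inner product.

**Lemma 5.7.** *Let $H$ and $\rho$ be symmetric probability measures on $\mathbb R^n$ with $\hat\rho\ge\hat H\ge0$. Let $m$ be positive, bounded and measurable, and let $\psi\ge0$ have $\|\psi\|=1$. Then*

$$\int(H*\psi)^2\frac m{\rho*m}\le1 .$$

*Proof.* For nonnegative $v\in L^2$,

$$2v(x)v(x+y)\le v(x)^2\frac{m(x+y)}{m(x)}+v(x+y)^2\frac{m(x)}{m(x+y)}.$$

Integrate against $dx\,\rho(dy)$. By Parseval's identity and the symmetry of $\rho$,

$$(v,H*v)\le(v,\rho*v)\le\int v^2\frac{\rho*m}m .$$

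For $M>0$, put $u=\min\{m/(\rho*m),M\}$, $v=u\,(H*\psi)$ and $T=\int u\,(H*\psi)^2<\infty$. The form $(\cdot,H*\cdot)$ is positive semidefinite, and $(\psi,H*\psi)\le1$. The Cauchy–Schwarz inequality for this form gives

$$T^2=(v,H*\psi)^2\le(v,H*v)\le\int u^2(H*\psi)^2\frac{\rho*m}m\le T.$$

Thus $T\le1$. Let $M\to\infty$. ∎

*Proof of Theorem 3.3.* Student's $t$ distributions are self-decomposable [9], as is the normal distribution. That is, for $\sigma<s$ there is a probability measure $\rho_{\sigma,s}$ with $h_s=h_\sigma*\rho_{\sigma,s}$. Since $h$ is a scale mixture of centred normals, $\hat h$ is positive and decreasing in $|\xi|$. Hence $\rho_{\sigma,s}$ is symmetric, and for $s\le b$,

$$\hat\rho_{\sigma,s}(\xi)=\frac{\hat h(s\xi)}{\hat h(\sigma\xi)}\ge\hat h(b\xi)>0 .$$

Let $m_\sigma$ be the marginal density of $n$ observations given $\sigma$. Let $\bar m$ be the average of $m_s$ under the prior conditioned on $a<s\le b$. For $\sigma\le a$, independence of $F$ and $\sigma$ gives $\bar m=\rho*m_\sigma$, where $\rho$ is the corresponding average of $\rho_{\sigma,s}^{\otimes n}$.

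Apply Lemma 5.7 with $H=h_b^{\otimes n}$ and $\psi=(\sqrt{p_0})^{\otimes n}$. It gives $\int(H*\psi)^2m_\sigma/\bar m\le1$ for each $\sigma\le a$. By Bayes' formula,

$$\Pi(\sigma\le a\mid x)\le\frac1{\Pi(a<\sigma\le b)}\int_{(0,a]}\frac{m_\sigma(x)}{\bar m(x)}\,d\Pi(\sigma).$$

Also, because $0\le\hat H\le1$,

$$\|\psi-H*\psi\|^2\le1-(\psi,H*\psi)=1-\{1-\omega(b)/2\}^n\le n\,\omega(b)/2 .$$

Multiply the inequality $\psi^2\le2(H*\psi)^2+2(\psi-H*\psi)^2$ by $\Pi(\sigma\le a\mid x)$ and integrate. This proves (3.3).

For consistency, fix $\theta>0$ and an integer $j\ge1$. Take $b=\theta/n$, $a=c^jb$ and $\gamma_n=\theta a$. Since $d_V(p,p_\gamma)\le(\gamma/\sigma)\int|h'|$, conditions (3.3) and (3.4) imply

$$\limsup_n\operatorname{osc}_n(\gamma_n)\le\frac{4\varrho^j}{1-\varrho^j}+C\theta,$$

where $C$ does not depend on $j$ or $\theta$. The right side can be made arbitrarily small, and $n\gamma_n=c^j\theta^2>0$. Theorem 2.1(a) completes the proof. ∎
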